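# Exact sample sizes and minimax constants at logarithmic rates in convex models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\theta$ be a bounded, real, affine functional on a convex and dominated class of distributions. We show that an explicit two-point bound for the quadratic minimax risk is asymptotically exact if and only if this risk is slowly varying in the sample size, and if and only if some asymptotically minimax estimator has negligible variance. Under a mild regularity condition on such a slow rate, the same bound gives the smallest sample size needed for a prescribed risk, up to a factor $1+o(1)$. Linear estimators may need twice as many observations, and the optimum is reached by a stopped sum.

For a Banach-valued functional whose range has polynomial entropy, the minimax risk is equivalent to a radius of optimal recovery, provided this radius decreases regularly and slowly enough. The equivalence can fail at the rate $\exp(-\sqrt{\log n})$. We deduce the exact constant for Gaussian deconvolution of a law on a given interval in Wasserstein distance. The same upper bound recovers the known constant for the Weibull tail index.

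**Keywords:** Logarithmic rates; Dominating bias; Sample size; Two-point method; Optimal recovery; Weibull tail index.

**MSC2020 Subject Classification:** primary 62C20, 62G20; secondary 62G05, 62G32.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $\theta$ be a parameter to be estimated. A *model* is a set $\mathcal M$ of couples $(P,\theta)$. Throughout, the laws have densities $p$ with respect to one $\sigma$-finite measure $\mu$, and $\theta$ ranges over a bounded set with at least two points. Except in Section 5, $\theta$ is real. The minimax risk and the minimax sample size are
$$R_n^2=\inf_{\hat\theta_n}\sup_{(P,\theta)\in\mathcal M}\mathbb E_P|\hat\theta_n-\theta|^2,\qquad n^*(r)=\min\{n:R_n\le r\}.$$
The model is *convex* if $\mathcal M$ is a convex set, as happens for an affine functional on a convex class of laws.

Mercadier and Soulier [2011] found the minimax error for the Weibull tail index, with its exact constant. It is $b(\log n)$, where $b$ controls the slowly varying part of the tail. They remark that logarithmic rates often come with matching bounds, and they observe that the variance of their estimator is negligible. Other instances appear in Efromovich [1997], Drees [1998], Butucea and Tsybakov [2007] and van Parys and Zwart [2026], each with its own proof. Mercadier and Soulier also report that their data driven estimator, although asymptotically optimal for almost any tuning, performs badly.

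This raises two questions. The first is whether the matching of the bounds is a general theorem. The second is what optimality should mean at such rates, since an asymptotically minimax estimator remains so after discarding 99.9% of the sample. The criterion that detects this waste is $n^*(r)$. When $R_n\sim C/\log n$, the exact constant $C$ only gives the leading term of $\log n^*(r)$.

For convex models, Donoho and Liu [1991], Juditsky and Nemirovski [2009] and Polyanskiy and Wu [2019] determine minimax risks within constant factors. In Gaussian white noise, Donoho [1994] reduces linear estimation exactly to a one-dimensional subproblem. No Gaussian approximation is available in the generality considered here, and linear estimators turn out not to be efficient.

We answer both questions for convex models. Section 2 gives a lower bound $N(r)$ for $n^*(r)$. Section 3 shows that the corresponding risk bound is attained exactly when $R_n$ is slowly varying. The main result, in Section 4, is that $n^*(r)\sim N(r)$ under a mild regularity condition on the slow rate. Section 5 gives exact constants, but not exact sample sizes, for infinite dimensional parameters under an entropy condition. The Weibull model is not convex, and among our upper bounds only that of Section 5 applies to it.

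## 2 Lower bound

For a *pair* of elements $(P_+,\theta_+)$ and $(P_-,\theta_-)$ of $\mathcal M$, set
$$\delta=\frac{\theta_+-\theta_-}2,\qquad \Delta=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\,d\mu\in[0,1].$$
Thus $\Delta$ is Le Cam's divergence for one observation. With suprema taken over pairs, define
$$\omega(u)=\sup_{\Delta\le u}\delta,\qquad G(x)=\sup\,\delta^2(1-x\Delta),\qquad N(r)=\sup_{\delta>r}\frac{1-r^2/\delta^2}{\Delta}.$$
The function $G$ is convex and nonincreasing, and $G(x)\le r^2$ if and only if $x\ge N(r)$.

**Theorem 2.1.** *In any model, every pair satisfies*
$$R_n^2\ge\delta^2\{1-\tanh(n\operatorname{artanh}\Delta)\}\ge\delta^2(1-n\Delta).\tag{1}$$
*Hence $R_n^2\ge G(n)$ and $n^*(r)\ge N(r)$.*

## 3 Linear estimates and matching bounds

An estimator is *linear* if it has the form $n^{-1}\sum_{i=1}^n\phi(X_i)$, where $\phi$ may depend on $n$. Kernel density estimators and their deconvolution versions are of this type.

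**Theorem 3.1.** *In a convex model, the following statements are equivalent.*

*(i) $R_{2n}\sim R_n$ as $n\to\infty$.*

*(ii) $\omega(2u)\sim\omega(u)$ as $u\to0$.*

*(iii) $R_n^2\sim G(n)$.*

*(iv) Some sequence of estimators has maximal quadratic risk $(1+o(1))R_n^2$ and maximal variance $o(R_n^2)$.*

*When they hold, $R_n\sim\omega(1/n)$, and the estimators in (iv) can be chosen linear.*

Let $n_{\rm lin}(r)$ be the smallest $n$ for which a linear estimator has maximal quadratic risk at most $r^2$.

**Theorem 3.2.** *In a convex model with $R_n\to0$ and $R_{2n}\sim R_n$,*
$$N(r)\le n^*(r)\le n_{\rm lin}(r)\le(2+o(1))N(r),\qquad r\to0.$$
*There is a convex model with $R_n\sim3/\log n$ and $\limsup_{r\to0}n_{\rm lin}(r)/N(r)=2$.*

## 4 Data driven stopping and the exact sample size

We now remove the factor 2. With indices rounded up, assume that there is a sequence $K_n\to\infty$, $K_n=o(n)$, such that
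$$R_{n/K_n}\sim R_n,\qquad\limsup_{n\to\infty}R_{n\exp(K_n)}/R_n<1.\tag{2}$$
This implies $R_n\to0$ and $R_{2n}\sim R_n$. By Theorem 3.1, it may be checked with $\omega(1/n)$ in place of $R_n$.

*Remark 1.* Condition (2) holds with $K_n=\log n$ if $R_n$ is a regularly varying function of $\log n$ with negative index, or if $R_n\sim C\exp\{-c(\log n)^\gamma\}$ with $0<\gamma<1$. It holds with $K_n=\log^2n$ if $R_n\sim C/\log\log n$.

**Theorem 4.1.** *In a convex model satisfying (2),*
$$n^*(r)\sim N(r)=\sup_{\delta>r}\frac{1-r^2/\delta^2}{\Delta},\qquad r\to0.\tag{3}$$
*Consequently, for every $\epsilon\in(0,1)$ and all large $n$,*
$$G(n)\le R_n^2\le G((1-\epsilon)n).\tag{4}$$

The estimator is built as follows. A small fraction of the sample gives a pilot estimate $W$. The remaining observations, relabelled $X_1,\dots,X_k$, are read one at a time. For a function $\phi$ obtained by duality and a small constant $\kappa$, set
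$$S_j=\frac1k\sum_{i=1}^j\{\phi(X_i)-W\},\qquad\tau=k\wedge\min\{j:|S_j|>\kappa r\},\qquad\hat\theta=W+S_\tau.\tag{5}$$
If $\tau=k$, the pilot cancels and $\hat\theta$ is a linear estimator. Stopping protects against the laws under which this linear estimator has a small bias but a large variance. The result is asymptotic, and the constants in its proof are not meant for practical use.

*Remark 2.* Slow variation is necessary for (4). In a convex model, shrinking a pair towards its midpoint shows that $G(n)\ge(1-\epsilon)^2G((1-\epsilon)n)$. Hence (4) implies statement (iii) of Theorem 3.1.

*Example 1 (limit of a conditional probability).* This is a convex counterpart of the class of Mercadier and Soulier. We observe $(V,Y)$, where $V$ is standard exponential, $Y\in\{0,1\}$, and
$$|\mathbb P(Y=1\mid V=v)-\theta|\le b(v),\qquad\theta\in[0,1].$$
Assume that $b$ is $C^1$ and decreases to zero, and that $-b'$ is regularly varying with index less than $-1$. Then $R_n\sim b(\log n)$ and
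$$n^*(r)\sim\frac{e^{T-1}}{4r\,|b'(T)|},\qquad\text{where } b(T)=r.$$
For $b(v)=1/(1+v)$, this reads $n^*(r)\sim e^{1/r-2}/(4r^3)$.

*Example 2 (a mean under very weak overlap).* Let $\theta=\mathbb EY$, with $Y\in\{-1,1\}$. A covariate $V\ge0$ is always observed, and given $(V,Y)$ the response is observed with probability $e^{-V}$. Assume that $V$ has a known density $s$, regularly varying with index less than $-1$. If $q(r)$ is the $r$-quantile of $e^{-V}$, then
$$n^*(r)\sim\frac1{r\,q(r)}.$$

## 5 General parameters

Let now $\theta$ belong to a subset of diameter $D$ of a separable Banach space, and define $R_n$ with the norm. Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ and $\operatorname{rad}(S)=\inf_z\sup_{\theta\in S}\|z-\theta\|$. The radius of optimal recovery is
$$\rho(u)=\sup_Q\,\operatorname{rad}\{\theta:(P,\theta)\in\mathcal M,\ h^2(P,Q)\le u\},$$
where $Q$ ranges over all probability measures.

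Consider a cover of $\mathcal M$ by nonempty cells $\mathcal M_1,\dots,\mathcal M_J$. Let $C_j$ be the convex hull of the laws in $\mathcal M_j$, and let $\Theta_j$ be its set of parameter values. A nonempty set $S$ of indices is *$u$-compatible* if there are a law $Q$ and laws $P_j\in C_j$ with $h^2(P_j,Q)\le u$ for all $j\in S$. Let $\bar\rho(u)$ be the largest radius of $\bigcup_{j\in S}\Theta_j$ over such sets.

**Theorem 5.1.** *For any model, any finite cover and any $c,\alpha\in(0,1)$,*
$$(1-6\sqrt{2c})\,\rho(c/n)\le R_n\le\bar\rho\Big(\frac{\log(J/\alpha)}n\Big)+D\sqrt\alpha.\tag{6}$$

Bounds of this type, in which convexity replaces the entropy of the model by that of the decisions, are due to Foster et al. [2022] and Chen et al. [2024]. We prove the version (6) because we need both leading constants to be close to one.

**Corollary 5.2.** *Let the model be convex, and suppose that for some $C,d>0$ its parameter set is covered by $\exp(C\epsilon^{-d})$ balls of radius $\epsilon$, for all small $\epsilon$. If $\rho_n=\rho(1/n)\to0$ and*
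$$\rho(\rho_n^{-A}/n)\sim\rho_n\quad\text{for some }A>d,\tag{7}$$
*then $R_n\sim\rho(1/n)$.*

Condition (7) holds if $\rho_n$ is a regularly varying function of $\log n$, or if $\rho_n\sim C\exp\{-c(\log n)^\gamma\}$ with $0<\gamma<1/2$. The next example shows that the exponent $1/2$ is sharp.

*Example 3.* We observe $(I,Y)$, where $\mathbb P(I=j)=w_j\propto e^{-\log^2j}$ for $j\ge1$. Given $I=j$, the sign $Y$ has an arbitrary mean $m_j\in[-1,1]$. Let $\theta=(m_j/j^2)_{j\ge1}\in\ell^1$. The model is convex and satisfies the entropy condition with $d=2$, but
$$\rho_n\sim e^{-1/2}e^{-\sqrt{\log n}},\qquad\liminf_{n\to\infty} R_n/\rho_n\ge\sqrt e.$$

*Example 4 (Gaussian deconvolution).* We observe $Z+\varepsilon$, where $\varepsilon$ is standard normal and independent of $Z$, and $Z$ has an arbitrary law on $[-B,B]$. The parameter is the distribution function of $Z$ in $L^1[-B,B]$, so the loss is the Wasserstein distance $W_1$. The rate is known [Wu and Yang, 2020]. Corollary 5.2 gives the constant:
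$$R_n\sim\frac{\pi B}2\,\frac{\log\log n}{\log n}.$$

*Example 5 (Weibull tail index).* Let $\log X=q(E)$, where $E$ is standard exponential and
$$q(t)=\theta\log t+\int_1^t\frac{\eta(s)}s\,ds,\qquad\theta\in[\theta_1,\theta_2],\qquad|\eta|\le b\ \text{ on }(0,\infty).$$
Assume that $b$ is regularly varying and decreases to zero, with $b(0+)<\theta_1<\theta_2$. Theorems 2.1 and 5.1 give $R_n\sim b(\log n)$. This is the result of Mercadier and Soulier, here for the quadratic risk.

## 6 Proofs

Lemma 6.2 below is a variant of the duality arguments of Juditsky and Nemirovski [2009] and Polyanskiy and Wu [2019], arranged so that no constant is lost. The product inequality behind (1) is related to the subadditivity of $\chi^2$-information studied by Abbe and Boix-Adserà [2019]. The pilot is a median of means [Nemirovsky and Yudin, 1983], and the proof of Theorem 5.1 averages predictive densities as in Yang and Barron [1999]. The main new step is Lemma 6.4.

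We write $Pg=\int g\,dP$, and start with two lemmas.

**Lemma 6.1** (Fan [1953]). *Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $\Phi:\mathcal K\times\mathcal Y\to\mathbb R$ is convex and lower semicontinuous in its first variable and concave in its second, then $\min_{\mathcal K}\sup_{\mathcal Y}\Phi=\sup_{\mathcal Y}\min_{\mathcal K}\Phi$.*

**Lemma 6.2.** *Let $\mathcal M$ be convex and $r,L>0$. Every pair satisfies $\delta\le r+L\Delta/2$ if and only if there is a function $\phi=c+Lg$, with $c$ constant and $|g|\le1$, such that*
$$|P\phi-\theta|+\tfrac L2Pg^2\le r\quad\text{for all }(P,\theta)\in\mathcal M.\tag{8}$$
*In that case $\operatorname{var}_P\phi\le2L(r-|P\phi-\theta|)$.*

*Proof.* For $g$ in the unit ball of $L^\infty(\mu)$ and for a pair, define $\Phi$ by
$$2\Phi=\big(\theta_+-LP_+g+\tfrac L2P_+g^2\big)+\big(-\theta_-+LP_-g+\tfrac L2P_-g^2\big).$$
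It is affine in the pair, and convex and weak* lower semicontinuous in $g$. Its minimum in $g$ is attained at $(p_+-p_-)/(p_++p_-)$ and equals $\delta-L\Delta/2$.

By Lemma 6.1, the condition on pairs holds if and only if some $g$ satisfies $A_++A_-\le2r$, where $A_\pm$ are the suprema over $\mathcal M$ of the two brackets. This inequality gives (8) with $c=A_+-r$, and it also follows from (8). Finally, $\operatorname{var}_P\phi\le L^2Pg^2$. $\square$

### 6.1 Proof of Theorem 2.1

Let $\psi=(p_+-p_-)/(p_++p_-)$, and take expectations under $(P_++P_-)/2$. Then $\mathbb E\psi=0$ and $\mathbb E\psi^2=\Delta$. The Bayes risk for the uniform prior on the pair, with one observation, is $\delta^2(1-\Delta)$. Expanding $\mathbb E(1\mp\psi)(\psi\pm\Delta)^2\ge0$ gives
$$|\mathbb E\psi^3|\le\Delta(1-\Delta).$$

Consider the product of two such experiments, with $\Delta_1,\Delta_2<1$. Its divergence $\Delta_{12}$ satisfies
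$$1-\Delta_{12}=\mathbb E\,\frac{(1-\psi_1^2)(1-\psi_2^2)}{1+\psi_1\psi_2},$$
with $\psi_1$ and $\psi_2$ independent. Tilt the law of $\psi_i$ by $(1-\psi_i^2)/(1-\Delta_i)$. Its mean becomes $-\mathbb E\psi_i^3/(1-\Delta_i)$, which is at most $\Delta_i$ in modulus. Jensen's inequality yields
$$1-\Delta_{12}\ge\frac{(1-\Delta_1)(1-\Delta_2)}{1+\Delta_1\Delta_2},\qquad\text{that is,}\qquad\Delta_{12}\le\frac{\Delta_1+\Delta_2}{1+\Delta_1\Delta_2}.$$
By induction, the divergence for $n$ observations is at most $\tanh(n\operatorname{artanh}\Delta)\le n\Delta$. The case $\Delta=1$ is trivial. $\square$

### 6.2 Proof of Theorem 3.1

Since $\Delta$ is jointly convex, $\omega$ is concave, nondecreasing, and positive on $(0,\infty)$. Every pair thus satisfies $\delta\le\omega(u)(1+\Delta/u)$. Lemma 6.2, with $r=\omega(u)$ and $L=2\omega(u)/u$, gives a function $\phi_u$ such that, on $\mathcal M$,
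$$|P\phi_u-\theta|\le\omega(u),\qquad\operatorname{var}_P\phi_u\le4\omega(u)^2/u.\tag{9}$$
Hence, for $0<c<1$ and $K>0$,
$$(1-c)\,\omega(c/n)^2\le G(n)\le R_n^2\le(1+4/K)\,\omega(K/n)^2.\tag{10}$$

*(ii) implies the other statements.* By (10), $R_n^2\sim G(n)\sim\omega(1/n)^2$, which gives (i) and (iii). For (iv), use $\phi_u$ with $u=K/n$ and let $K\to\infty$ slowly enough.

*(i) implies (ii).* Let $n_1=\lfloor c/(2u)\rfloor$ and $n_2=\lceil K/u\rceil$. By (10), (i) and monotonicity,
$$(1-c)\,\omega(2u)^2\le R_{n_1}^2\sim R_{n_2}^2\le(1+4/K)\,\omega(u)^2.$$
Let $u\to0$, and then $c\to0$ and $K\to\infty$.

*(iii) implies (i).* Choose pairs with $\delta_n^2(1-x_n)\sim G(n)$, where $x_n=n\Delta_n\in[0,1)$. By (1) and (iii),
$$1-\tanh x_n+o(1)\le(1+o(1))(1-x_n).$$
This forces $x_n\to0$. Therefore $R_{2n}^2\ge\delta_n^2(1-2x_n)\sim R_n^2$.

*(iv) implies (i).* Fix $K$ and take a pair with $\Delta\le K/n$. Since $\int\sqrt{p_+p_-}\,d\mu\ge1-\Delta$, Le Cam's inequality shows that the minimum of the two product measures has mass at least $\frac12(1-K/n)^{2n}$. Let $e_\pm$ be the two expectations of the estimator, and integrate
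$$(e_+-e_-)^2\le2(\hat\theta_n-e_+)^2+2(\hat\theta_n-e_-)^2$$
against this minimum. We obtain $e_+-e_-=o(R_n)$, uniformly over such pairs.

Both biases are at most $(1+o(1))R_n$, so $\omega(K/n)\le(1+o(1))R_n$. Apply this with $2K$ and $2n$, and use (10), to get $R_n^2\le(1+4/K+o(1))R_{2n}^2$. Since $K$ is arbitrary, (i) follows. $\square$

### 6.3 Proof of Theorem 3.2

**Lemma 6.3.** *Let $\mathcal M$ be convex with $\omega$ slowly varying, and let $\epsilon>0$. For all large $x$, there is a function $\phi$ satisfying (8) with $r=\sqrt{G(x)}$ and $L=(1+\epsilon)rx$.*

*Proof.* By Lemma 6.2, it suffices to show that $\omega(y/x)\le r\{1+(1+\epsilon)y/2\}$ for all $y\ge0$. The definition of $G$ gives $\omega(y/x)\le r(1-y)^{-1/2}$ for $y<1$. This proves the claim on an interval $[0,c]$ depending only on $\epsilon$. Beyond $c$, the concave function $y\mapsto\omega(y/x)$ has slope at most
$$\frac2c\Big\{\omega\Big(\frac cx\Big)-\omega\Big(\frac c{2x}\Big)\Big\}=o(r),$$
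which is less than $r/2$ for large $x$. $\square$

The function $G$ is continuous and positive, and tends to zero. Thus $x=N(r)$ tends to infinity as $r\to0$, and $G(x)=r^2$. Take $\phi$ from Lemma 6.3, and write $d=|P\phi-\theta|\le r$. If $n\ge2L/r=2(1+\epsilon)x$, the linear estimator has risk at most $d^2+r(r-d)\le r^2$. With Theorem 2.1, this proves the first assertion.

For the second, take the sample space $\mathbb Z$. For $j\ge1$, let $P_{\pm j}$ have mass $e^{-2j}$ at $\pm j$ and parameter $\pm1/j$. Let $Q_j$ have mass $e^{-j}/2$ at each of $j$ and $-j$, and parameter $0$. In all cases the remaining mass is at $0$. Let $\mathcal M$ be the convex hull of these couples. For an integer $k\ge2$, put
$$r=1/k,\qquad d_j=(1/j-r)_+,\qquad A_k=\max_{j<k}e^{3j}d_j^2/r^2.$$
The maximum is attained at $j=k-1$, so $A_k=e^{3(k-1)}/(k-1)^2$.

Suppose that a linear estimator has risk at most $r^2$, and let $j<k$. Its bias at $P_{\pm j}$ is at most $r$, so $\phi(j)-\phi(-j)\ge2e^{2j}d_j$. Then $\operatorname{var}_{Q_j}\phi\ge e^{3j}d_j^2$. Hence $n_{\rm lin}(r)\ge A_k$.

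To bound $N(r)$, let $x=(1+r)^2A_k/2$, $L=rx$ and $\phi=Lg$, where
$$g(0)=0,\qquad g(\pm j)=\pm(1+r)e^{2j}d_j/L.$$
For large $k$ we have $|g|\le r$. We check (8) on the generators of $\mathcal M$.

- At $Q_j$, the bias is zero and $\frac L2Q_jg^2\le r$.
- At $P_{\pm j}$ with $j<k$, the absolute bias is $r(1-d_j)$, and $\frac L2P_{\pm j}g^2=\frac12(1+r)d_j\,g(j)\le rd_j$.
- At $P_{\pm j}$ with $j\ge k$, the left side of (8) is $1/j\le r$.

By convexity, (8) holds on $\mathcal M$, so every pair satisfies $\delta\le r(1+x\Delta/2)$. Since $(1+y/2)^2(1-y)\le1$ for $y\ge0$, we get $G(x)\le r^2$. Thus $N(r)\le(1+o(1))A_k/2$.

The same bound on pairs gives $\omega(e^{-3k})\le(1+o(1))/k$. Conversely, the pair $(1-1/k)P_{\pm k}+Q_k/k$ has $\delta\sim1/k$ and $\Delta\le ke^{-3k}$. Hence $\omega(u)\sim3/\log(1/u)$, and $R_n\sim3/\log n$ by Theorem 3.1. $\square$

### 6.4 Proof of Theorem 4.1

Fix $\epsilon\in(0,1/2)$, and set $\kappa=\epsilon^3/1000$ and $\beta=\epsilon\kappa^2/40$.

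#### 6.4.1 The stopped sum

The next bound has no remainder term. This matters, because a factor $1+o(1)$ in the risk can correspond to an unbounded factor in the sample size.

**Lemma 6.4.** *Let $k\ge1/\kappa$, and let $\xi_1,\dots,\xi_k$ be i.i.d. with $|\xi_i|\le1-\epsilon/2$. Put $m=k\,\mathbb E\xi_1$, $\sigma^2=k\operatorname{var}\xi_1$, $Z_j=\xi_1+\dots+\xi_j$ and $\tau=k\wedge\min\{j:|Z_j|>\kappa\}$. If*
$$|t|\le1+\beta,\qquad\sigma^2\le2(1-\epsilon)(1-|m-t|),\tag{11}$$
*then $\mathbb E(Z_\tau-t)^2\le1$.*

*Proof.* By symmetry, assume $t\le0$, and write $t=a-1$ with $-\beta\le a\le1$. Put $y=a-m$ and $\lambda=\mathbb E\tau/k$. By (11),
$$0\le y\le2,\qquad\sigma^2\le2(1-\epsilon)\min(y,1).$$
Note also that $|Z_j|\le\kappa$ for $j<\tau$, and that $|Z_\tau|\le1-3\epsilon/8$.

*Case 1: $a\le\epsilon/4$.* Let $Y_j=1+Z_j-aj/k$. Its increments have mean $-y/k$ and variance $\sigma^2/k$. For $j<\tau$ we have $Y_j\ge1-3\epsilon/8$, so the conditional mean of $Y_{j+1}^2-Y_j^2$ is
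$$\frac1k\Big(-2yY_j+\sigma^2+\frac{y^2}k\Big)\le-\frac{\epsilon y}k.$$
Optional stopping gives
$$\mathbb EY_\tau^2\le1-\epsilon\lambda y,\qquad\mathbb EY_\tau=1-\lambda y.\tag{12}$$
Moreover, $Z_\tau-t=Y_\tau-a(1-\tau/k)$. If $a\ge0$, then $0\le Z_\tau-t\le Y_\tau$, and the result follows.

If $a<0$, then $0\le Y_\tau\le2$ and $|a|\le\beta$, so
$$\mathbb E(Z_\tau-t)^2\le\mathbb EY_\tau^2+5\beta\,\mathbb P(\tau<k).$$
On $\{\tau<k\}$ we have $|Y_\tau-1|\ge\kappa/2$, while (12) gives $\mathbb E(Y_\tau-1)^2\le2\lambda y$. Hence $\mathbb P(\tau<k)\le8\lambda y/\kappa^2$, and
$$\mathbb E(Z_\tau-t)^2\le1-\epsilon\lambda y+40\beta\lambda y/\kappa^2=1.$$

*Case 2: $a>\epsilon/4$.* Now $|m|\le2$. For $j<\tau$, the conditional mean of $Z_{j+1}^2-Z_j^2$ is $(\sigma^2+2mZ_j+m^2/k)/k$. Therefore, for $j\le k$,
$$\big|\mathbb EZ_{\tau\wedge j}^2-\sigma^2\,\mathbb E(\tau\wedge j)/k\big|\le8\kappa.\tag{13}$$
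We have $\tau\wedge j\ge\tau j/k$ and $Z_{\tau\wedge j}^2\le\kappa^2+\mathbf 1_{\{\tau\le j\}}$. Thus (13) gives $\mathbb P(\tau\le j)\ge\lambda\sigma^2j/k-9\kappa$. Averaging over $j=0,\dots,k-1$ yields $1-\lambda\ge\lambda\sigma^2/2-10\kappa$, so
$$\lambda\le\frac2{2+\sigma^2}+10\kappa.$$
Next, $m\le a-\sigma^2/2$, which implies
$$2(1-a)m+\sigma^2\le a(2+\sigma^2-2a).$$
The right side lies in $[0,2]$. Using $\mathbb EZ_\tau=\lambda m$ and (13) with $j=k$, we obtain
$$\begin{aligned}\mathbb E(Z_\tau-t)^2&\le(1-a)^2+\lambda a(2+\sigma^2-2a)+8\kappa\\&\le1-a^2\,\frac{2-\sigma^2}{2+\sigma^2}+28\kappa\ \le\ 1-\frac{\epsilon^3}{32}+28\kappa\ \le\ 1.\qquad\square\end{aligned}$$

#### 6.4.2 The pilot

Let $x\to\infty$, and put $r=\sqrt{G(x)}$ and $K=K_{\lceil x\rceil}$. By (2) and Theorem 3.1, $\omega(AK/x)\sim r$ for every fixed $A>0$.

Let $l=\lceil K\rceil$, and split $\lceil\epsilon x\rceil$ observations into $2l-1$ blocks, each of size at least $\epsilon x/(4K)$. Let $W$ be the median of the block averages of $\phi_u$, where $u=AK/x$. By (9), for large $x$, each average has bias at most $r(1+\beta/2)$ and variance at most $64r^2/(A\epsilon)$.

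Choose $A=1024e^2/(\epsilon\beta^2)$, and let $s\ge1$. By Chebyshev's inequality, an average deviates from its mean by more than $sr\beta/2$ with probability at most $(2es)^{-2}$. The median can deviate by that much only if $l$ averages do, and there are at most $4^l$ ways to choose them. With $t=(\theta-W)/r$, we get $\mathbb P(|t|>1+s\beta)\le(es)^{-2l}$. Hence, uniformly on $\mathcal M$,
$$\mathbb E\big[t^2\mathbf 1_{\{|t|>1+\beta\}}\big]=O(e^{-2K}).\tag{14}$$

#### 6.4.3 Conclusion

Take $\phi=c+Lg$ from Lemma 6.3, and let $k=\lceil(1+\epsilon)x/(1-\epsilon)\rceil$, so that $L/(rk)\le1-\epsilon$. Define $\hat\theta$ by (5), using $k$ new observations. Conditionally on $W$, set $\xi_i=\{\phi(X_i)-W\}/(rk)$. In the notation of Lemma 6.4,
$$\hat\theta-\theta=r(Z_\tau-t),\qquad m-t=(P\phi-\theta)/r.$$
The variance bound of Lemma 6.2 gives the second condition in (11). By (8), $Pg^2\le2/x$ and $|m|\le|t|+1$. Therefore
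$$|\xi_i|\le\frac{L(1+|Pg|)}{rk}+\frac{|m|}k\le(1-\epsilon)\big(1+\sqrt{2/x}\big)+\frac{|t|+1}k.$$

For large $x$, Lemma 6.4 thus applies on $\{|t|\le1+\beta\}$. On the complement, $|Z_\tau-t|\le\kappa+\max_i|\xi_i|+|t|\le6|t|$. With (14), this gives
$$\sup_{\mathcal M}\mathbb E_P(\hat\theta-\theta)^2\le r^2\{1+O(e^{-2K})\}.\tag{15}$$

It remains to absorb the remainder. By the second part of (2) and Theorem 2.1, there is $c_0>0$ such that $G(2xe^K)\le(1-c_0)r^2$ for large $x$. Since $G$ is convex,
$$G((1-\epsilon)x)-G(x)\ge\epsilon x\,\frac{G(x)-G(2xe^K)}{2xe^K}\ge\frac{\epsilon c_0}2\,e^{-K}r^2.$$
So the risk in (15) is at most $G((1-\epsilon)x)$ for large $x$.

Given a small target $r_0$, choose $x=N(r_0)/(1-\epsilon)$. The risk is then at most $r_0^2$, and $\lceil\epsilon x\rceil+k$ observations have been used. Thus
$$\limsup_{r_0\to0}\frac{n^*(r_0)}{N(r_0)}\le\frac1{1-\epsilon}\Big(\epsilon+\frac{1+\epsilon}{1-\epsilon}\Big).$$
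Letting $\epsilon\to0$ and using Theorem 2.1 proves (3). To obtain (4), apply (3) with $r^2=G((1-\epsilon)n)$, for which $N(r)\le(1-\epsilon)n$. $\square$

### 6.5 Proofs of Theorem 5.1 and Corollary 5.2

*Lower bound.* Fix $Q$. Let $\Theta$ be the set of parameters of the laws with $h^2(P,Q)\le c/n$, let $r$ be its radius, and fix $\theta_0\in\Theta$. Given an estimator, replace it by $\theta_0$ whenever it is farther than $4r$ from $\theta_0$. On $\Theta$, this does not increase the loss, and the new estimator $\tilde\theta$ has loss at most $6r$.

The total variation distance between $P^{\otimes n}$ and $Q^{\otimes n}$ is at most $\sqrt{2c}$. By Jensen's inequality,
$$\mathbb E_P\|\tilde\theta-\theta\|\ge\|\mathbb E_Q\tilde\theta-\theta\|-6r\sqrt{2c}.$$
The supremum of the right side over $\Theta$ is at least $r(1-6\sqrt{2c})$.

*Upper bound.* Let $u=\log(J/\alpha)/n$. We seek a randomized rule which selects a $u$-compatible set and, for every $j$ and every law of $\mathcal M_j$, omits $j$ with probability at most $\alpha$. The randomized rules form a weak* compact convex set, on which these probabilities are continuous and affine. By Lemma 6.1, it suffices to achieve average error $\alpha$ for each finitely supported prior on the label $j$ and the law.

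Let $\pi_j$ be the prior mass of the label $j$, and discard the labels of mass zero. Let $q_i$ be the predictive density of $X_i$ given the past. Let $p_{ij}\in C_j$ be its predictive density given the past and the label $j$, chosen arbitrarily in $C_j$ where undefined. Write $h_{ij}^2=h^2(p_{ij},q_i)$. Given the label $j$, the product
$$\prod_{i=1}^ne^{h_{ij}^2}\sqrt{q_i(X_i)/p_{ij}(X_i)}$$
has mean at most one, because each factor has conditional mean $e^{h_{ij}^2}(1-h_{ij}^2)\le1$. Moreover, $\prod_iq_i(X_i)\ge\pi_j\prod_ip_{ij}(X_i)$. Hence, when $j$ is the true label,
$$\mathbb E\exp\Big(\sum_ih_{ij}^2\Big)\le\sum_j\sqrt{\pi_j}\le J.$$
By Markov's inequality, the set $\{j:\sum_ih_{ij}^2\le nu\}$ contains the true label with probability at least $1-\alpha$. By joint convexity of $h^2$, it is $u$-compatible, with $Q=n^{-1}\sum_iq_i$ and $P_j=n^{-1}\sum_ip_{ij}$. If it is empty, replace it by a singleton. The required rule therefore exists.

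Choose a centre for each compatible set, with radius at most $\bar\rho(u)+\epsilon$, and average these centres over the randomization. The resulting estimator has loss at most $\bar\rho(u)+\epsilon+DU$, where $0\le U\le1$ and $\mathbb EU\le\alpha$. Minkowski's inequality and $\epsilon\to0$ give (6). $\square$

*Proof of Corollary 5.2.* Condition (7) makes $\rho$ slowly varying, so (6) gives $\liminf R_n/\rho_n\ge1$. For the converse, cover the parameter set by balls of radius $\epsilon\rho_n$, and take their preimages in $\mathcal M$ as cells. These cells are convex, so $\bar\rho(u)\le\rho(u)+2\epsilon\rho_n$. With $\alpha=\rho_n^4$, we have $\log(J/\alpha)\le\rho_n^{-A}$ for large $n$. Thus $R_n\le(1+2\epsilon+o(1))\rho_n$. $\square$

### 6.6 Proofs for the examples

*Examples 1 and 2.* Suppose that the least divergence among pairs with $\delta\ge\delta(y)$ is $\Delta(y)\sim w(y)e^{-y}$. Here $\delta(y)\to0$, $w$ is regularly varying, and $-\delta'$ is regularly varying with index less than $-1$. Then $\omega(u)\sim\delta(\log(1/u))$, so (2) holds.

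Let $\delta(T)=r$. Locally uniformly in $x\ge0$,
$$\frac{1-r^2/\delta(T-x)^2}{\Delta(T-x)}=\frac{2|\delta'(T)|e^T}{r\,w(T)}\,\{xe^{-x}+o(1)\}.$$
By regular variation, the term in braces is at most $Cxe^{-x}$ on $[0,T/2]$. Pairs with $\delta>\delta(T/2)$ contribute at most $1/\Delta(T/2)$, which is negligible. Maximizing at $x=1$ gives
$$N(r)\sim\frac{2|\delta'(T)|e^{T-1}}{r\,w(T)}.\tag{16}$$

Two Bernoulli laws with parameters $\pi_\pm$ have divergence at least $(\pi_+-\pi_-)^2$, with equality if $\pi_++\pi_-=1$. In Example 1, the least divergence is therefore $4\int(\delta-b(v))_+^2e^{-v}dv$. It is attained with $\theta_\pm=\frac12\pm\delta$ and conditional probabilities $\frac12\pm(\delta-b)_+$. Thus (16) applies with $\delta(y)=b(y)$ and $w=8b'^2$.

In Example 2, let $f$ be half the difference of the two regression functions, so $|f|\le1$. Then $\delta=\int fs$ and $\Delta\ge\int f^2e^{-v}s$, with equality for opposite regression functions. Pointwise minimization with a Lagrange multiplier gives $f(v)=1\wedge e^{v-y}$. For this choice,
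$$-\delta'(y)\sim s(y),\qquad\Delta(y)\sim2s(y)e^{-y},\qquad\delta(y)=\mathbb P(V>y)+(1+o(1))s(y).$$
The last relation shows that $T-1=-\log q(r)+o(1)$, and (16) concludes.

*Example 3.* Let $J=\lfloor\exp(\sqrt{\log n}+c)\rfloor$. If the $m_j$ are independent uniform signs, an unobserved coordinate costs at least $j^{-2}$ on average. Hence $R_n\ge\sum_jj^{-2}(1-w_j)^n$, which is at least $(1+o(1))/J$ for every $c>0$.

To compute $\rho_n$, note that $nJw_J\asymp e^{(1-2c)\sqrt{\log n}}$. Two laws within squared Hellinger distance $1/n$ of the same $Q$ satisfy $\sum_jw_j(m_j-m_j')^2\le32/n$. If $c<1/2$, the Cauchy–Schwarz inequality gives
$$\sum_{j\le J}j^{-2}|m_j-m_j'|\le C(nJ^3w_J)^{-1/2}=o(1/J).$$
Taking one of these parameters, truncated at $J$, as a centre gives $\rho_n\le(1+o(1))/J$. If $c>1/2$, then $\sum_{j>J}w_j=o(1/n)$, and the two choices $m_j=\pm\mathbf 1_{\{j>J\}}$ give $\rho_n\ge(1+o(1))/J$. Let $c\to1/2$.

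*Example 4.* We use two classical results.

- For each $k$, there are multipliers in $[0,1]$ on the frequencies $|j|<k$, equal to one at $j=0$, whose Fourier means approximate every $2\pi$-periodic 1-Lipschitz function uniformly within $\pi/(2k)$ (Favard; see Korneichuk [1991]).
- The largest error of best uniform approximation of a 1-Lipschitz function on $[-1,1]$ by polynomials of degree $k$ is equivalent to $\pi/(2k)$ [Nikolskii, 1946].

Let $f$ be 1-Lipschitz on $[-B,B]$ with $f(0)=0$. The first result, applied to $f(B\cos\cdot)$, gives a linear operator $U$ with $\|f-Uf\|_\infty\le\pi B/(2k)$. Here $Uf$ is a polynomial of degree less than $k$, with coefficients bounded by $C^k$.

Let the mixtures of $F$ and $F_0$ be within squared Hellinger distance $1/n$ of the same $Q$. The $j$-th Hermite polynomial of the observation is unbiased for $\mathbb EZ^j$ and has second moment at most $C^jj!$. By Cauchy–Schwarz, the first $k$ moments of $F$ and $F_0$ differ by at most $C^k\sqrt{k!/n}$. Hence, with a new constant $C$,
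$$\sup_f\Big|\int f\,dF-\int Uf\,dF_0\Big|\le\frac{\pi B}{2k}+C^k\sqrt{k!/n}.$$
The left side is the $L^1$ distance from $F$ to the distribution function of a signed measure of mass one, which depends only on $F_0$. It can therefore serve as a centre. For $k\sim(1-\epsilon)\log n/\log\log n$, we get $\rho_n\le(1+o(1))\pi B/(2k)$.

Conversely, the second result and the Hahn–Banach theorem give two laws on $[-B,B]$ with the same first $k$ moments, at distance at least $(1+o(1))\pi B/k$. Translate their common mean to zero. By Jensen's inequality, both mixture densities are then at least $e^{-B^2/2}$ times the normal density. Their Hermite expansions give
$$h^2\le\chi^2\le4e^{B^2/2}\sum_{j>k}\frac{(2B)^{2j}}{j!}.$$
For $k\sim(1+\epsilon)\log n/\log\log n$, this is eventually below $1/n$. Thus $\rho_n\sim\pi B\log\log n/(2\log n)$.

Distribution functions on $[-B,B]$ satisfy the entropy condition with $d=2$, so Corollary 5.2 applies. Truncation to $[0,1]$ and increasing rearrangement turn the estimator into a distribution function without increasing its loss.

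*Example 5.* Write $\ell=\log n$. For the lower bound we use the alternatives of Mercadier and Soulier. Fix $\theta_0\in(\theta_1,\theta_2)$ and set
$$T=\ell+\log\ell,\qquad\theta_\pm=\theta_0\pm b(T),\qquad\eta_\pm=\mp b(T)\mathbf 1_{(0,T]}.$$
The two functions $q$ agree on $(0,T]$, so $\Delta\le e^{-T}=o(1/n)$. Theorem 2.1 gives $R_n\ge(1+o(1))b(\ell)$.

For the upper bound, let $\gamma=\ell^{-A}$, with $A$ so large that $\gamma\ell=o(b(\ell))$, and let $t=\ell-(2A+1)\log\ell$. Define the cells by the integer parts of $q(t)/\gamma$ and $q(t+1)/\gamma$, and take $\alpha=\gamma^2$. Then $u=\log(J/\alpha)/n=O(\log\ell/n)$.

Let $s\in\{t,t+1\}$, and consider a cell on which $q(s)\in[y,y+\gamma)$. For large $n$, $q$ is increasing and 1-Lipschitz near $s$, so
$$P(\log X>y)\ge e^{-s},\qquad P(\log X>y+2\gamma)\le e^{-s-\gamma}.$$
These inequalities extend to the convex hull of the cell. If two cells have values of $y$ at least $2\gamma$ apart, their hulls are therefore separated by
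$$h^2\ge\tfrac12e^{-s}(1-e^{-\gamma/2})^2\ge c\,\ell/n>4u.$$
Hence $q(t)$ and $q(t+1)$ vary by at most $2\gamma$ over a compatible set of cells. The ratio $\{q(t+1)-q(t)\}/\log(1+1/t)$ is within $b(t)$ of $\theta$. Thus $\bar\rho(u)\le b(t)+O(\gamma\ell)$, and (6) gives $R_n\le(1+o(1))b(\ell)$. $\square$
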